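# On optimal sufficient dimension reduction via synthesis of asymmetric least squares fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal asymmetric least squares (PALS) estimates the central space by combining the solutions of several convex programs. We determine how accurate such a combination can be when the predictor is normal, the coverage condition holds, and $n/p$ has a finite limit. First, PALS fits to transformed and randomized responses, at any one expectile level $\tau\neq1/2$, linearly reproduce every convex principal machine. Second, in single-index models their linear combinations attain the error of Bayes approximate message passing, the optimal first-order algorithm. The link may be unknown, no log-concavity is needed, and the combination can be consistent when every single convex fit is inconsistent. This benchmark uses the predictor covariance, and we also find the exact optimal error when the sample covariance is used. Third, in multi-index models the benchmark is attained if and only if the sufficient predictors can be rotated to be conditionally independent given the response.

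*Keywords:* approximate message passing, expectile regression, heteroscedasticity, model averaging, proportional asymptotics.

## 1. Introduction

Let $Y$ be a real response and $X\in\mathbb R^p$ a predictor. Sufficient dimension reduction (Li, 1991; Cook, 1998) looks for a matrix $B\in\mathbb R^{p\times d}$ with
$$Y\perp\!\!\!\perp X\mid B^\top X.\tag{1}$$
The smallest column space of such a matrix is the central space, and its dimension $d$ is the structural dimension.

Principal machines (Shin and Shin, 2024) estimate this space by solving several convex programs and extracting $d$ directions from the span of the solutions. Examples include principal support vector machines (Li, Artemiou and Li, 2011) and principal quantile regression (Wang, Shin and Wu, 2018). Soale and Dong (2022) introduced PALS, which uses the asymmetric least squares loss of Newey and Powell (1987). They proved unbiasedness and fixed-$p$ asymptotic normality, found in simulations with $n/p$ between 5 and 10 that synthesizing expectile levels improves accuracy, and asked how the levels should be chosen. Behind this lies a larger question: what is the best accuracy available from a synthesis of convex fits, and which fits are needed to reach it?

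For linear regression with fixed $p$, weighted averages of quantile regression fits approach the efficiency bound (Zhao and Xiao, 2014). When $p$ is proportional to $n$, the linear expansion behind that result fails, and the optimality theory has concentrated on a single fit (Bean et al., 2013; Taheri, Pedarsani and Thrampoulidis, 2021). A well-chosen convex fit matches Bayes approximate message passing (AMP) under log-concavity (Advani and Ganguli, 2016). Outside that setting convexity can be a real barrier, as Celentano and Montanari (2022) proved for penalties, and non-convex objectives built from the true model have been proposed (Aubin et al., 2020). The closest work on combinations is Zhou, Claeskens and Bradic (2020), who obtain the limiting error and best weights for a given finite list of fits in a linear model. To our knowledge, the best error over all lists was not known.

We show that synthesis removes the barrier of convex losses in single-index models, and we characterize the multi-index models in which it does so. The choice of levels turns out to be immaterial once the response may be transformed: one level $\tau\ne1/2$ and one cost parameter suffice. The main idea is that the high-dimensional limit of a fit depends analytically on its score function. The closed linear span of convex fits therefore contains their analytic continuations, and these reach scores that no convex loss can produce.

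Section 2 gives the population level theory and the optimal error for one index. Section 3 constructs an estimator that attains the optimal error without knowing the link. Multi-index models are treated in Section 4 and two heteroscedastic models in Section 5. Section 6 concludes. The proofs are in the Appendices.

## 2. Population level development

We make three assumptions throughout.

* **(A1)** $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $n/p\to\delta\in(0,\infty)$. We write $\kappa=1/\delta$.
* **(A2)** Relation (1) holds with $B^\top\Sigma B=I_d$. With $U=B^\top X$, the law of $(Y,U)$ does not depend on $n$.
* **(A3)** $\Psi_\infty=\mathrm{Var}\{E(U\mid Y)\}$ is nonsingular.

Assumption (A3) is the coverage condition of sliced inverse regression. To allow randomization, each of the $n$ i.i.d. observations carries an independent sequence $R=(R_1,R_2,\ldots)$ of i.i.d. uniform variables. Each loss or transformation below uses finitely many of them.

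A *machine* is the $\beta$-part of the minimizer of
$$\gamma\,\beta^\top\Sigma\beta+\frac1n\sum_{i=1}^n\sum_j\ell_j(Y_i,R^{(i)},\alpha_j+\beta^\top X_i)\tag{2}$$
over $\beta$ and finitely many intercepts $\alpha_j$. Here $\gamma\ge0$, and we require $\delta>1$ if $\gamma=0$. Write $\ell_j(t)=\ell_j(Y,R,t)$. We assume that the difference quotients of $\ell_j'$ lie between two positive constants and that $E\{\ell_j'(0)^2\}<\infty$. Let $\mathcal M_0$ be the class of all machines. Let $\mathcal M_1$ consist of those with $\gamma=0$, which need no knowledge of $\Sigma$.

Fix $\lambda>0$ and $\tau\in(0,1)$ with $\tau\ne1/2$, and let $\rho_\tau(t)=|\tau-\mathbb I(t\le0)|t^2$. For a square integrable pseudo-response $h(Y,R)$ and $\varepsilon\in\{0,1\}$, the PALS fit minimizes
$$(1-\varepsilon)\beta^\top\Sigma\beta+\varepsilon\beta^\top\hat\Sigma\beta+\frac\lambda n\sum_{i=1}^n\rho_\tau\{h(Y_i,R^{(i)})-\alpha-\beta^\top(X_i-\bar X)\}.\tag{3}$$
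Let $\mathcal P_\varepsilon$ be the class of these fits as $h$ varies. For $\varepsilon=1$, where we always assume $\delta>1$, (3) is the sample objective of Soale and Dong applied to $h$. Since $\beta^\top\hat\Sigma\beta=\min_\alpha n^{-1}\sum_i(\alpha+\beta^\top X_i)^2$, we have $\mathcal P_\varepsilon\subset\mathcal M_\varepsilon$.

Principal machines with hinge, check or logistic loss are limits of machines. Replace the loss by its Moreau envelope with parameter $\eta$, plus $\eta t^2$. Because of the variance penalty, this moves the fit by $O_P(\sqrt\eta)$ whenever the fitted values have bounded mean square.

The usual population objective does not describe (2) when $p$ is proportional to $n$, so we construct one that does. Let $O=(Y,U,R)$, and let $W_1,W_2,\ldots$ be i.i.d. $N(0,1)$ and independent of $O$. Let $\mathcal N$ be the space of square integrable functions of $(O,W_1,W_2,\ldots)$. Choose an orthonormal basis $e_1,e_2,\ldots$ of $\mathcal N$ such that $e_k$ depends only on $(O,W_1,\ldots,W_{k-1})$. A suitable enumeration of the products of a basis of $L^2(O)$ with Hermite polynomials has this property.

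Define the isometry $W:\mathcal N\to\mathcal N$ by $We_k=W_k$. For $\theta=(m,\xi)$ in $\mathcal H=\mathbb R^d\oplus\mathcal N$, put
$$J\theta=m^\top U+W\xi,\qquad T\theta=J\theta+\sqrt\kappa\,\xi.\tag{4}$$
The variable $J\theta$ represents a leave-one-out fitted value, and $T\theta$ an in-sample fitted value. The population objective is
$$L(\alpha,\theta)=\gamma\|\theta\|^2+\sum_jE\{\ell_j(\alpha_j+T\theta)-\ell_j(0)\}.\tag{5}$$

**Theorem 1.** *For each machine, (5) has a unique minimizer. Call its $\theta$-part the limit of the machine. If $\hat\beta_1,\ldots,\hat\beta_K$ are machines with limits $\theta_k=(m_k,\xi_k)$, then*
$$B^\top\Sigma\hat\beta_k\overset P\to m_k,\qquad\hat\beta_k^\top\Sigma\hat\beta_l\overset P\to\langle\theta_k,\theta_l\rangle.$$

Theorem 1 recasts the familiar asymptotics of convex M-estimators (see Donoho and Montanari, 2016). Its purpose is to place all fits in one Hilbert space.

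We measure error by $\Delta(\hat B)=\|P_{\Sigma^{1/2}B}-P_{\Sigma^{1/2}\hat B}\|_F$, where $P_A$ is the orthogonal projection onto $\mathrm{span}(A)$. A *synthesis* from a class $\mathcal C$ is $\hat B=(\hat\beta_1,\ldots,\hat\beta_K)C$, with $\hat\beta_k\in\mathcal C$ and a fixed $K\times d$ matrix $C$, such that the $d$ limiting columns are linearly independent. Let $\mathcal V(\mathcal C)\subset\mathcal H$ be the closed span of the limits of $\mathcal C$, and let $\iota_1,\ldots,\iota_d$ be the coordinate vectors of $\mathbb R^d$. By Theorem 1, the infimum over syntheses of the limit of $\Delta^2$ is
$$\mathcal R(\mathcal C)=2\sum_{j=1}^d\mathrm{dist}^2\{(\iota_j,0),\mathcal V(\mathcal C)\}.\tag{6}$$

**Theorem 2.** *For every $d$ and $\varepsilon\in\{0,1\}$, we have $\mathcal V(\mathcal P_\varepsilon)=\mathcal V(\mathcal M_\varepsilon)$. Thus, for each $\hat\beta\in\mathcal M_\varepsilon$ and $\eta>0$, there are fits $\hat\beta_1,\ldots,\hat\beta_K\in\mathcal P_\varepsilon$ and constants $w_k$ such that*
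$$P\Big\{\Big|\Sigma^{1/2}\Big(\hat\beta-\sum_kw_k\hat\beta_k\Big)\Big|>\eta\Big\}\to0.$$

We write $\mathcal R_\varepsilon=\mathcal R(\mathcal P_\varepsilon)=\mathcal R(\mathcal M_\varepsilon)$. This number depends on neither $\tau$ nor $\lambda$.

To evaluate it, take a positive definite $V$, let $N\sim N(0,V)$ be independent of $O$, and define
$$Z=U+N,\qquad S=E(U-V^{-1}N\mid Y,Z),\qquad\Psi(V)=E(SS^\top).\tag{7}$$
The sequence
$$V_1=\kappa\Psi_\infty^{-1},\qquad V_{k+1}=\kappa\Psi(V_k)^{-1}\tag{8}$$
decreases to a limit $V_*$. Put $\mathcal R_{\rm AMP}=2\,\mathrm{tr}\{V_*(I+V_*)^{-1}\}$.

Recursion (8) is the state evolution of Bayes AMP, with overlap matrix $(I+V_k)^{-1}$ (Troiani et al., 2024). That algorithm knows both $\Sigma$ and the link. Under an isotropic Gaussian prior and regularity conditions, it is optimal among first-order algorithms with a bounded number of steps (Celentano, Montanari and Wu, 2020). When $d=1$ and the fixed point is unique, it is optimal among all estimators (Barbier et al., 2019). These facts explain the benchmark but are not used in our proofs.

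**Theorem 3.** *Suppose $d=1$. With $\sup\emptyset=0$, let*
$$v_\varepsilon^*=\sup\Big\{v>0:\ \delta v\le\frac1{\Psi(v)}+\frac{\varepsilon v^2}{1+v}\Big\}.\tag{9}$$
*Then $\mathcal R_\varepsilon=2v_\varepsilon^*/(1+v_\varepsilon^*)$. In particular, $\mathcal R_0=\mathcal R_{\rm AMP}$.*

No smoothness, moment or shape condition is placed on the law of $Y$ given $U$, and (8) may have several fixed points. The term $v^2/(1+v)$ is the exact price of using $\hat\Sigma$ in place of $\Sigma$.

## 3. Sample level estimation

The pseudo-responses and weights that approach (6) depend on the link. We now remove this dependence. Let $h_1,h_2,\ldots$ enumerate the finite rational linear combinations of indicators of rational rectangles in $(Y,R_1,\ldots,R_l)$, $l\ge1$. Choose any $K$ and $n_0$ with $K\to\infty$, $K/n_0\to0$ and $n_0/n\to0$.

1. On the first $n-n_0$ observations, solve (3) for $h_1,\ldots,h_K$. Let the columns of $A$ be a basis of the span of these fits.
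2. On the other $n_0$ observations, put $\tilde X=A^\top X$. Let $\hat C$ be its sample covariance, let $\hat c(y)$ be its sample covariance with $\mathbb I(Y\le y)$, and let $\hat M=n_0^{-1}\sum_i\hat c(Y_i)\hat c(Y_i)^\top$.
3. Set $\hat B=A(\hat\nu_1,\ldots,\hat\nu_d)$, where the $\hat\nu_j$ are the leading eigenvectors of $\hat C^{-1}\hat M$.

Steps 2 and 3 apply cumulative slicing (Zhu, Zhu and Feng, 2010) to the fitted indices. No program in step 1 uses the output of another.

**Theorem 4.** *For every $d$ and every $\eta>0$, $P\{\Delta^2(\hat B)>\mathcal R_\varepsilon+\eta\}\to0$.*

Hence one procedure achieves the error in Theorem 3 for every single-index model satisfying (A1)–(A3).

## 4. Multi-index sufficient dimension reduction

Each machine fits one index, even when $d>1$. The next result shows exactly when this restriction costs nothing.

**Theorem 5.** *Suppose that $U$ given $Y=y$ has a Lebesgue density for almost every $y$, and that $V_*$ is nonsingular. Then $\mathcal R_0\ge\mathcal R_{\rm AMP}$. Equality holds if and only if there is an orthogonal matrix $Q$ such that the coordinates of $QU$ are conditionally independent given $Y$.*

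The criterion does not involve $\delta$. It holds, for example, when $Y$ records $d$ binary outcomes, each driven by its own coordinate of $U$ and its own noise. When it fails, a positive gap remains whatever losses, levels, transformations and weights are used.

## 5. Two heteroscedastic models

Let $N_0$ be standard normal and independent of $X$. First consider
$$Y=U+\sigma N_0,\qquad P(\sigma=0)=q,\quad P(\sigma=1)=1-q,$$
where $d=1$ and the unobserved $\sigma$ is independent of $(X,N_0)$.

**Corollary 1.** *Suppose $1+6q^{-4/3}\le\delta\le q^{-2}/16$. For either $\varepsilon$, the estimator of Section 3 satisfies $\Delta(\hat B)\overset P\to0$. For every single machine with nonzero limit, $\Delta^2$ converges to a number that is at least $2/(1+36\delta)$.*

The range of $\delta$ is nonempty for small $q$. Compton and Schramm (2026) study algorithms for planted models of this kind, and their Theorem 4.6 gives a barrier of the same order $q^{-2}$ to exact recovery by one convex M-estimator. Corollary 1 shows that linear combinations of inconsistent convex fits cross this barrier. It also shows that $\tau\ne1/2$ is necessary. At $\tau=1/2$ the fit (3) is linear in $h$, so a synthesis is again a single machine.

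Next consider model III of Soale and Dong (2022) with $\Sigma=I$, namely $Y=U_1+0.5e^{0.15U_2}N_0$.

**Corollary 2.** *In this model, $\mathcal R_0>\mathcal R_{\rm AMP}$ for every $\delta$.*

## 6. Conclusion

With transformed responses and signed weights, PALS at one asymmetric level is as powerful as all convex principal machines together. For one index it matches the optimal first-order algorithm. For several indices it does so exactly under conditional independence.

The results are asymptotic and use normal predictors and coverage. They give no bound on the number of fits or the size of the weights needed for a given accuracy, and both may be large. For $\varepsilon=1$, optimality is proved among syntheses from $\mathcal M_1$, not among all estimators. We do not have a closed form for $\mathcal R_0$ when the criterion of Theorem 5 fails.

## Appendix A

This appendix proves Theorems 1 and 2. By equivariance, we take $\Sigma=I$ and $B=(I_d,0)^\top$ in both appendices.

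**Proof of Theorem 1.** Let $\mathbb X$ be the design matrix. Standard bounds on the singular values of Gaussian matrices show that, with probability tending to one, $\|\mathbb X\|/\sqrt n$ is bounded and (2) is strongly convex in $(\alpha,\beta)$ with a constant free of $n$.

The objective (5) is also strongly convex. For $\gamma>0$ this holds because $T$ is bounded. For $\gamma=0$ it follows from $\|\alpha_j+T\theta\|\ge(1-\sqrt\kappa)(\alpha_j^2+\|\theta\|^2)^{1/2}$. With $r(t)=-\frac12\sum_j\ell_j'(\alpha_j+t)$, its minimizer is characterized by
$$E\ell_j'(\alpha_j+T\theta)=0\ \text{ for all }j,\qquad T^*r(T\theta)=\gamma\theta,\tag{10}$$
where $T^*f=(E(fU),\,W^*f+\sqrt\kappa f)$.

We use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Let $\mathbb G$ be the last $p-d$ columns of $\mathbb X$, which are independent of $O_1,\ldots,O_n$. We construct sample values of $W_1,W_2,\ldots$ in turn, and write $[f]\in\mathbb R^n$ for the vector of sample values of $f$.

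At step $k$, the vector $[e_k]$ is already known. Obtain the unit vector $q_k$ from $[e_k]$ by Gram–Schmidt, choosing any unit vector orthogonal to its predecessors if the step degenerates. Obtain $s_k\in\mathbb R^{p-d}$ from $\mathbb G^\top q_k$ by Gram–Schmidt, and let $\chi_k$ be its length before normalization.

Given the earlier steps, the compression of $\mathbb G$ to the orthogonal complements of $q_1,\ldots,q_{k-1}$ and $s_1,\ldots,s_{k-1}$ is standard Gaussian. Hence $\chi_k^2$ is chi-squared with $p-d-k+1$ degrees of freedom. Moreover $\mathbb Gs_k=\chi_kq_k+w_k$, where $w_k$ is conditionally standard Gaussian on the orthogonal complement of $q_1,\ldots,q_k$. Add to $w_k$ an independent standard Gaussian vector on $\mathrm{span}(q_1,\ldots,q_k)$, and call the sum $[W_k]$. It is $N(0,I_n)$ and independent of the past.

The rows so constructed are i.i.d. copies of $(O,W_1,\ldots,W_k)$. By the law of large numbers, $q_k-n^{-1/2}[e_k]\to0$ and $\chi_k/\sqrt n\to\sqrt\kappa$ in probability. Fix $l$. For $\xi\in\mathrm{span}(e_1,\ldots,e_l)$, define the isometry $\mathcal I(m,\xi)=(m,\sum_k\langle\xi,e_k\rangle s_k)\in\mathbb R^p$. For such $\theta=(m,\xi)$ and for $f\in\mathrm{span}(e_1,\ldots,e_l)$,
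$$n^{-1/2}\big|\mathbb X\mathcal I\theta-[T\theta]\big|\overset P\to0,\qquad\big|n^{-1}\mathbb X^\top[f]-\mathcal IT^*f\big|\overset P\to0.\tag{11}$$
The second relation follows from the first, because $\mathbb G^\top[f]\in\mathrm{span}(s_1,\ldots,s_l)$ and $T^*f$ has no component beyond $e_l$.

Let $(\alpha,\theta)$ solve (10). Truncate $\xi$ and $r(T\theta)$ to their first $l$ coordinates, obtaining $\theta^l$ and $r^l$. Since $r$ is Lipschitz, $\|r(T\theta^l)-r^l\|\to0$ as $l\to\infty$. By (10), (11) and the law of large numbers, the gradient of (2) at $(\alpha,\mathcal I\theta^l)$ has norm at most $\eta_l+o_P(1)$, where $\eta_l\to0$. Strong convexity gives $|\hat\beta-\mathcal I\theta^l|\le C\eta_l+o_P(1)$. The same isometry serves all $K$ machines, and the theorem follows. $\square$

We record two consequences.

* **(F1)** If the losses do not involve $Y$, then $m=0$. Indeed, $\hat\beta$ is then spherically distributed with bounded norm.
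* **(F2)** If $\xi=0$, then $r(m^\top U)=0$ almost surely. This follows from (10), because $W^*$ annihilates functions of $O$.

We next attach an element of $\mathcal N$ to a score function, whether or not it comes from a convex loss. The construction is related to the tree expansions of AMP (Montanari and Wein, 2022).

Let $N\sim N(0,v)$ be independent of $O$. A function $g\in L^2(O,N)$ has a Hermite expansion $g=\sum_{k\ge0}a_k(O)\,{:}N^k{:}/k!$, where ${:}N^k{:}$ is the Wick power. Put $F_a(x)=\sum_k\|a_k\|^2x^k/k!$, so that $F_a(v)=\|g\|^2$. For $\|\xi\|^2\le v$, define $\Gamma_a\xi=\sum_ka_k(O)\,{:}(W\xi)^k{:}/k!$. Orthogonality of Wick powers gives
$$\langle\Gamma_a\xi,\Gamma_{a'}\xi'\rangle=\sum_k\langle a_k,a_k'\rangle\langle\xi,\xi'\rangle^k/k!.\tag{12}$$
This also holds for complex $a$ and $\xi$, with Hermitian inner products. We write $\partial$ for the derivative in the Gaussian argument.

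**Lemma 1.** *Suppose $\kappa\|g\|^2\le v$. The iterates $\xi_0=0$, $\xi_{j+1}=\sqrt\kappa\,\Gamma_a\xi_j$ converge to an element $\xi(g)$. It depends only on the sequence $a$ and satisfies $\|\xi(g)\|^2\le v$. Moreover:*

1. *$g\mapsto\xi(g)$ is holomorphic on the ball $\kappa\|g\|^2<v$.*
2. *If $g$ is real, $\kappa Eg^2=v$ and $\kappa E(\partial g)^2<1$, then $\xi=\xi(g)$ satisfies $\|\xi\|^2=v$ and $\xi=\sqrt\kappa\,g(O,W\xi)$.*
3. *Let $g^{(j)}=g(Y,U,R_j,N)$, and let $\bar g$ be its average over $R_j$. Then $K^{-1}\sum_{j\le K}\xi(g^{(j)})\to\xi(\bar g)$.*

**Proof.** Let $x_0=0$ and $x_{j+1}=\kappa F_a(x_j)$. This sequence increases to some $x_\infty\le v$. By (12) and induction, $\langle\xi_j,\xi_l\rangle=x_j$ for $l\ge j$. Thus $\|\xi_l-\xi_j\|^2=x_l-x_j$, and the iterates converge to a fixed point with squared norm $x_\infty$.

On the ball in part 1, each iterate is holomorphic, since $\Gamma_a\xi$ is a locally uniformly convergent sum of continuous polynomials in $(a,\xi)$ for $\|\xi\|^2<v$. The iterates are uniformly bounded, so their limit is holomorphic by Vitali's theorem.

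In part 2, $F_a'(v)=E(\partial g)^2$. The convex function $\kappa F_a(x)-x$ vanishes at $v$ with negative slope, so it is positive on $[0,v)$. Hence $x_\infty=v$, and $\Gamma_a\xi=g(O,W\xi)$.

In part 3, the coefficients $a_k^{(j)}$ are conditionally i.i.d. given $(Y,U)$, with mean $\bar a_k$. So $\langle a_k^{(i)},a_k^{(j)}\rangle=\langle a_k^{(i)},\bar a_k\rangle=\|\bar a_k\|^2$ for $i\ne j$. By (12), these numbers determine the inner products of the limits. The bounded vectors $\xi(g^{(j)})-\xi(\bar g)$ are therefore mutually orthogonal, and their averages tend to zero. $\square$

For the rest of this appendix, $Z=m^\top U+N$ is scalar. For $g=g(Y,R,Z)$, write $\theta(g)=(m,\xi(g))$ and $b=E(gN)/v$. If $g$ is Lipschitz in $z$, then $b=E\partial g$.

**Lemma 2.** *Fix a machine. Given $\alpha$, $m$, $v>0$ and $c>0$, let $g(Y,R,z)$ be the unique root of $cg=r(z+\kappa g)$. If*
$$\kappa Eg^2=v,\quad c(1+b)=\gamma,\quad E(gU)=(1+b)m,\quad E\ell_j'(\alpha_j+Z+\kappa g)=0\ \text{ for all }j,\tag{13}$$
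*then the limit of the machine is $\theta=\theta(g)$, and $\xi=\sqrt\kappa\,g(Y,R,J\theta)$ and $Eg=0$. Conversely, every limit with $\xi\ne0$ arises in this way.*

**Proof.** Since $r$ is decreasing and Lipschitz, $-1<\kappa\partial g<0$. If $c(1+b)=\gamma$, then $\kappa E(\partial g)^2<|b|\le1$, so Lemma 1(2) applies. It gives $T\theta=J\theta+\kappa g$ and $r(T\theta)=cg$. Stein's identity gives $W^*g=b\xi$, and hence $T^*g=(1+b)\theta$. Thus (10) holds. Summing the intercept equations gives $Eg=0$.

For the converse we use a relaxation similar to that of Bellec and Koriyama (2023). Fix $\alpha$ and $m$ at their optimal values, and put $\ell(t)=\sum_j\{\ell_j(\alpha_j+t)-\ell_j(0)\}$. With $N_0$ standard normal and independent of $O$, consider
$$\min\ \gamma\sigma^2+E\ell(m^\top U+\sigma N_0+\eta)\quad\text{over }\sigma\ge0,\ \eta\in L^2(O,N_0),\ \|\eta\|\le\sqrt\kappa\,\sigma.\tag{14}$$
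Its value is a lower bound for $L(\alpha,(m,\xi'))-\gamma|m|^2$ for every $\xi'$. To see this, take $\sigma=\|\xi'\|$, $\sigma N_0=W\xi'$ and $\eta=E(\sqrt\kappa\,\xi'\mid O,N_0)$, and apply Jensen's inequality.

Problem (14) is convex, continuous and coercive, so it has a solution. At the solution $\sigma>0$, since otherwise $\xi'=0$ would minimize $L$. Writing the constraint as $\|\eta\|^2\le\kappa\sigma^2$, we obtain a multiplier $\mu\ge0$ with
$$r=\mu\eta,\qquad\gamma\sigma=E(rN_0)+\mu\kappa\sigma,\qquad\mu(\|\eta\|^2-\kappa\sigma^2)=0.$$
If $\mu=0$, then $r=0$ and $\gamma=0$. In that case $m^\top U+\sigma N_0+\eta$ is a function of $O$, so $\|\eta\|\ge\sigma$, which contradicts $\kappa<1$. Hence $\mu>0$.

Put $v=\sigma^2$, $c=\mu\kappa$ and $g=\eta/\kappa$. Then $g$ is the stated root, and Stein's identity gives the first two equations of (13). As above, Lemma 1(2) applies, and it shows that $\xi(g)$ attains the lower bound. By uniqueness, $\xi=\xi(g)$. The other equations of (13) now follow from (10). $\square$

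Fix $\varepsilon$. Call $g\in L^2(Y,Z)$ *admissible at $(m,v)$* if $\kappa Eg^2<v$ and
$$Eg=0,\qquad E(gU)=(1+b)m,\qquad\varepsilon(1+b)=0.\tag{15}$$
No monotonicity is required. The admissible functions form a convex, relatively open subset of the affine space (15).

Let $\mathcal A$ be the set of pairs $(m,v)$ at which an admissible function exists. The choice $g=-\varepsilon z$ shows that $\mathcal A$ contains $\{0\}\times(0,\infty)$. Let $\mathcal A_0$ be the connected component containing this half-line.

Fix $\zeta\in\mathcal H$ orthogonal to $\mathcal V(\mathcal P_\varepsilon)$. Call $(m,v)\in\mathcal A$ *null* if $\langle\theta(g),\zeta\rangle=0$ for every $g$ admissible at $(m,v)$.

**Lemma 3.** *For some $v^\circ>0$, every pair in a neighborhood of $(0,v^\circ)$ is null.*

**Proof.** *Step 1: the PALS score.* For (3) with zero intercepts, the root in Lemma 2 is
$$\varphi_c(h,z)=\frac{\lambda\omega h-(\lambda\omega+\varepsilon)z}{c+\kappa(\lambda\omega+\varepsilon)},$$
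where $\omega=\tau$ if $(1+\varepsilon\kappa/c)h>z$, and $\omega=1-\tau$ otherwise. It is strictly increasing in $h$ and has the form
$$\varphi_c(h,z)=A_1h-A_2z+A_3(z-A_4h)_+.$$
Here $A_1,A_4>0$, and $A_3\ne0$ because $\tau\ne1/2$.

Any conditional density $\pi(h\mid y)$ can be realized by a pseudo-response $h(Y,R_j)$. Let $g=\varphi_c(h,Z)$ and $b_c=(1-\varepsilon)/c-1$, and suppose that
$$Eg=0,\qquad E\partial g=b_c,\qquad Eg^2=\delta v,\qquad E(gU)=(1+b_c)m.\tag{16}$$
Then (13) holds, since the intercept equations follow from $Eg=0$ and $EZ=0$. Put $\bar g_\pi(y,z)=\int\varphi_c(h,z)\pi(h\mid y)\,dh$. Lemmas 2 and 1(3) give $\theta(\bar g_\pi)\in\mathcal V(\mathcal P_\varepsilon)$. The strict form of Jensen's inequality shows that $\bar g_\pi$ is admissible.

*Step 2: solving (16).* Begin with a normal pseudo-response that depends only on $R_1$. By (F1) and (F2), its limit has $m=0$ and $\xi\ne0$. Lemma 2 gives $ET\theta=0$, so the intercept associated with $\hat\Sigma$ is zero. Absorb the other intercept into $h$. Then (16) holds at some $(0,v^\circ,c^\circ)$, for a normal density $\pi^\circ(h)$.

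Let $\mathcal D$ be the span of the functions $f(y)\nu(h)$, where $f$ is bounded and $\nu$ is continuous with compact support and integral zero. Adding an element of $\mathcal D$ to $\pi^\circ$ changes the $d+3$ left sides of (16) linearly. At $(0,v^\circ,c^\circ)$ this linear map is onto, for two reasons.

* With $f=1$, the last left side is unchanged and the first three can be changed arbitrarily. Indeed, the four functions $1$, $E\partial\varphi_c(h,N)$, $E\varphi_c(h,N)$ and $E\varphi_c^2(h,N)$ of $h$ are linearly independent: the second is bounded and nonconstant, the third grows linearly, and the fourth grows quadratically.
* With $Ef(Y)=0$, only the last left side changes. The change is $E\{f(Y)U\}\int\nu(h)E\varphi_c(h,N)\,dh$, and these vectors span $\mathbb R^d$ by (A3).

Choose $d+3$ elements of $\mathcal D$ on whose span the map is invertible. By continuity, for all $(m,v,c)$ near $(0,v^\circ,c^\circ)$, a small combination of them produces a density $\pi\ge\pi^\circ/2$ that satisfies (16).

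*Step 3: varying the solution.* Fix such $(m,v,c)$ and $\pi$. For $\nu\in\mathcal D$, put
$$\bar g_\nu=\int\varphi_c(h,Z)\nu(Y,h)\,dh,\qquad Q_\nu=E\int\varphi_c^2(h,Z)\nu(Y,h)\,dh.$$
We claim that the pairs $(\bar g_\nu,Q_\nu)$ are dense in $L^2(Y,Z)\times\mathbb R$. For $\chi\in C_c^\infty$, the choice $\nu=f(y)\chi''(A_4h)$ gives $\bar g_\nu=(A_3/A_4)f(Y)\chi(Z)$, and these functions have dense span. For a continuous, compactly supported density $\nu_0$, the choice $\nu=t^{-2}\{\nu_0(h-t)-\nu_0(h)\}$ gives $(\bar g_\nu,Q_\nu)\to(0,A_1^2)$ as $t\to\infty$. This proves the claim.

A dense subspace meets a closed subspace of finite codimension densely. Hence the functions $\bar g_\nu$, for those $\nu$ that leave all of (16) unchanged, are dense in $\{g:Eg=E(gN)=0,\ E(gU)=0\}$.

For such $\nu$ and small $|s|$, the function $\pi+s\nu$ is a density satisfying (16). Step 1 gives $\langle\theta(\bar g_\pi+s\bar g_\nu),\zeta\rangle=0$. By Lemma 1(1), this identity extends to the whole admissible segment of that line. By continuity, it extends to every admissible $g$ with $b=b_c$.

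For $\varepsilon=1$ this covers all admissible $g$. For $\varepsilon=0$, the number $b_c$ ranges over an open interval as $c$ varies. The identity then holds on a nonempty relatively open part of the convex admissible set, and hence on all of it by analyticity. $\square$

**Lemma 4.** *If $(m,v)\in\mathcal A_0$ and $g$ is admissible at $(m,v)$, then $\theta(g)\in\mathcal V(\mathcal P_\varepsilon)$.*

**Proof.** Let $G(y,z)$ be a real finite sum of terms $f(y)e^{i\omega z}$ with $f$ bounded and $\omega\in\mathbb R$. Given $m$, put
$$\tilde G=G+c_0+c_1^\top E(U\mid Y=y)+\varepsilon c_2z,\qquad a_k=\partial^k\tilde G(Y,m^\top U).$$
Choose $c_2$, $c_1$ and $c_0$, in that order, so that
$$\varepsilon(1+Ea_1)=0,\qquad E(a_0U)=(1+Ea_1)m,\qquad Ea_0=0.$$
This is possible by (A3). The sequence $a$ is affine in $G$. When $G$ ranges over a finite-dimensional space, $a$ is an entire function of $(m,G)$ in each norm $F_a(v)^{1/2}$, because $U$ is normal.

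For every $v$, the sequence $a$ is the Hermite sequence of a function $g\in L^2(Y,Z)$ that satisfies (15). This $g$ is obtained from $\tilde G$ by multiplying the term of frequency $\omega$ by $e^{v\omega^2/2}$. Trigonometric sums are dense in $L^2(Y,Z)$, and the correction above is a continuous affine projection onto (15). These functions $g$ are therefore dense in (15).

Call $(m,v,G)$ admissible if $\kappa F_a(v)<v$. For $G$ in a finite-dimensional space this is an open condition, so $\mathcal A$ is open. By Lemma 1(1), $\langle\theta(g),\zeta\rangle$ is a real-analytic function of the admissible triple.

Let $\mathcal B$ be the interior of the set of null pairs. We show that $\mathcal B$ is closed in $\mathcal A$. Take a point of $\mathcal A$ in the closure of $\mathcal B$. Choose $G_0$ and an open ball $\mathcal O$ around that point such that $(m,v,G_0)$ is admissible throughout $\mathcal O$. Let $(m_1,v_1,G_1)$ be any admissible triple with $(m_1,v_1)\in\mathcal O$.

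The admissible triples in $\mathcal O\times\mathrm{span}(G_0,G_1)$ form a connected open set, because each fiber over $\mathcal O$ is convex and contains $G_0$. The analytic function vanishes on the nonempty open part above $\mathcal O\cap\mathcal B$. It therefore vanishes at $(m_1,v_1,G_1)$. By density and continuity, $(m_1,v_1)$ is null. Hence $\mathcal O\subset\mathcal B$.

By Lemma 3, $\mathcal B$ meets $\mathcal A_0$, so it contains $\mathcal A_0$. Since $\zeta$ was arbitrary, the lemma follows. $\square$

**Proof of Theorem 2.** Let $\theta$ be the limit of a machine in $\mathcal M_\varepsilon$. If its losses use $R_1,\ldots,R_l$, regard $(Y,R_1,\ldots,R_l)$ as the response. Lemmas 1–4 apply equally to a vector response, so we may assume that the losses do not use $R$.

Fix $\eta>0$, and let $\nu_j$ be a standard normal function of $R_j$. For $s\in[0,1]$, replace each $\ell_j(t)$ by $s\ell_j(t)+(1-s)t^2$, and add $\eta\nu_1t$ to the first loss. By strong convexity, the limit $(m_s,\xi_s)$ is continuous in $s$. By (F1) and (F2), $m_0=0$ and $\xi_s\neq0$.

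Let $g_s$ be given by Lemma 2. It satisfies (15), since $\gamma=0$ when $\varepsilon=1$. It is strictly monotone in $\nu_1$, so its average $\bar g_s$ over $R_1$ has strictly smaller norm. Thus $\bar g_s$ is admissible at $(m_s,\|\xi_s\|^2)$, and this path lies in $\mathcal A_0$. Lemma 4 gives $\theta(\bar g_1)\in\mathcal V(\mathcal P_\varepsilon)$.

By Lemmas 1(3) and 2, $\theta(\bar g_1)$ is a limit of averages of the limits of the machines perturbed by $\eta\nu_jt$. By strong convexity, each of these is within $C\eta$ of $\theta$. Letting $\eta\to0$ gives $\theta\in\mathcal V(\mathcal P_\varepsilon)$. The sample statement follows from Theorem 1. $\square$

## Appendix B

This appendix proves the remaining results, in the notation (7). We have $ES=0$, $E(SZ^\top)=0$ and $E\{S(U-V^{-1}N)^\top\}=\Psi(V)$. It follows that
$$E(SU^\top)=-E(SN^\top)=\Psi(V)V(I+V)^{-1}.\tag{17}$$
Also $E(S\mid Y)=E(U\mid Y)$, so $\Psi(V)\succeq\Psi_\infty$.

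If $V'\succeq V$, obtain $Z'$ from $Z$ by adding independent normal noise. Then $S'=E(S\mid Y,Z')$, so $\Psi(V')\preceq\Psi(V)$. Approximating $S$ by bounded functions that are continuous in $z$ shows that $\Psi(V')\to\Psi(V)$ as $V'\downarrow V$. Thus (8) decreases, and $V_*=\kappa\Psi(V_*)^{-1}$ when $V_*$ is nonsingular.

For $d=1$, monotonicity gives $\delta v\Psi(v)>1$ when $v>V_1$ or $V_{k+1}<v\le V_k$. Hence this inequality holds for all $v>V_*$, and $v_0^*=V_*$.

Call a subspace of $\mathcal H$ *$V$-noisy* if $\|\xi\|^2\ge m^\top Vm$ for all its elements. For $\varepsilon=0$, the next lemma is a version of the bound of Celentano, Montanari and Wu (2020); see also Montanari and Wu (2022). The case $\varepsilon=1$ uses the divergence-free device of Ma and Ping (2017).

**Lemma 5.** *If $V\succ0$ and $\delta V\preceq\Psi(V)^{-1}+\varepsilon V^2(I+V)^{-1}$, then $\mathcal V(\mathcal M_\varepsilon)$ is $V$-noisy.*

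**Proof.** For a finite-dimensional $\mathcal S\subset\mathcal H$, let $\mathcal F(\mathcal S)$ be the square integrable functions of $Y$, $R$ and $\{J\theta:\theta\in\mathcal S\}$. If $\xi$ is orthogonal to the $\mathcal N$-parts of $\mathcal S$, then $W\xi$ is independent of these variables. So for each $f\in\mathcal F(\mathcal S)$ there is $\theta'=(m',\xi')\in\mathcal S$ with $W^*f=\xi'$.

Suppose $\mathcal S$ is $V$-noisy. Then we can construct $N\sim N(0,V)$ such that $N$ and $\{W\xi:\theta\in\mathcal S\}$ are jointly normal, independent of $O$, and satisfy $\mathrm{Cov}(N,W\xi)=Vm$. We have $J\theta=m^\top Z+(W\xi-m^\top N)$, and the terms in parentheses are jointly independent of $(O,N)$. Also $E(fN)=E\{(W\xi')N\}=Vm'$. Therefore
$$E(fS)=E\{f(U-V^{-1}N)\}=E(fU)-m'.\tag{18}$$

We now define a linear space $\mathcal S^+$, increasing in $\mathcal S$, with two properties:

* (a) If $\mathcal S$ is $V$-noisy, so is $\mathcal S^+$.
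* (b) If $\mathcal S\subset\mathcal S^+$, then a gradient step in $\theta$ for any machine in $\mathcal M_\varepsilon$ maps $\mathcal S$ into $\mathcal S^+$.

*Case $\varepsilon=0$.* Let
$$\mathcal S^+=\{(E(fU)-m',\sqrt\kappa f):\ f\in\mathcal F(\mathcal S),\ (m',W^*f)\in\mathcal S\}.$$
For $(m,\xi)\in\mathcal S^+$, (18) gives $m=E(fS)$. Bessel's inequality gives $\|\xi\|^2\ge\kappa m^\top\Psi(V)^{-1}m\ge m^\top Vm$, which is (a). If $\theta\in\mathcal S\subset\mathcal S^+$, then $T\theta$ and $f=r(T\theta)$ belong to $\mathcal F(\mathcal S)$. So $T^*f\in\mathcal S^++\mathcal S=\mathcal S^+$, which is (b).

*Case $\varepsilon=1$.* We take gradients in the equivalent norm $\|T\theta\|$. A step then adds a multiple of $T^\dagger r(T\theta)$, where $T^\dagger=(T^*T)^{-1}T^*$. Let
$$\mathcal S^+=\{T^\dagger f:\ f\in\mathcal F(\mathcal S),\ W^*f=0\}.$$
When $W^*f=0$, the element $\theta=T^\dagger f$ is determined by
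$$m=E(fU),\qquad\xi=\sqrt\kappa\,(f-J\theta).\tag{19}$$
Indeed, (19) has a unique solution because $\kappa<1$. For this solution $f-T\theta=(1-\kappa)(f-J\theta)$, which is annihilated by $T^*$.

Since $f-m^\top U$ is orthogonal to $W\xi$, (19) gives $(\delta-1)\|\xi\|^2=\|f\|^2-|m|^2$. Taking $\theta'=0$ in (18) gives $E(fS)=E(fZ)=m$. As $S$ and $Z$ are uncorrelated,
$$(\delta-1)\|\xi\|^2\ge m^\top\{\Psi(V)^{-1}+(I+V)^{-1}-I\}m\ge(\delta-1)m^\top Vm.$$
This is (a).

If $\theta\in\mathcal S\subset\mathcal S^+$, then (19) shows that $T\theta\in\mathcal F(\mathcal S)$ and $W^*T\theta=(1-\kappa)\xi$. For any $f\in\mathcal F(\mathcal S)$, with $\theta'$ as above, $W^*$ therefore annihilates $f-T\theta'/(1-\kappa)$. Hence $T^\dagger f\in\mathcal S^+$, which gives (b).

Now take finitely many machines and fix their intercepts at the optimal values. Run gradient descent for each from $\theta=0$, with a small step size. Let $\mathcal S_k$ be the span of all iterates up to time $k$. By induction, $\mathcal S_k$ is $V$-noisy and $\mathcal S_k\subset\mathcal S_{k+1}\subset\mathcal S_k^+$. The iterates converge by smoothness and strong convexity. The inequality defining $V$-noisiness passes to the span of the limits and then to its closure. $\square$

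If $P$ is the projection onto a closed $V$-noisy space, then for $u\in\mathbb R^d$,
$$\|P(u,0)\|^2=\sup_\theta\frac{(u^\top m)^2}{|m|^2+\|\xi\|^2}\le u^\top(I+V)^{-1}u.\tag{20}$$
So the corresponding error (6) is at least $2\,\mathrm{tr}\{V(I+V)^{-1}\}$.

**Proof of Theorem 3.** The set in (9) is bounded, because $\Psi\ge\Psi_\infty$ and $\delta>\varepsilon$. Lemma 5 and (20), applied to each $v$ in that set, give the lower bound.

For the upper bound, take $v>v_\varepsilon^*$, $m=1$ and
$$g=\frac S{\Psi(v)}-\frac{\varepsilon vZ}{1+v}.$$
By (17), $Eg=0$ and $E(gU)=1+b=(1-\varepsilon)v/(1+v)$. Also $Eg^2=1/\Psi(v)+\varepsilon v^2/(1+v)<\delta v$. So $g$ is admissible at $(1,v)$.

For $s>0$, the substitution $g\mapsto sg(y,z/s)$ shows that $\mathcal A$ is invariant under $(m,v)\mapsto(sm,s^2v)$. Thus $(1,v)$ is connected in $\mathcal A$ to $(v^{-1/2},1)$. Letting $v$ increase to infinity connects the latter point to $(0,1)$, so $(1,v)\in\mathcal A_0$.

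By Lemmas 4 and 1, $\mathcal V(\mathcal P_\varepsilon)$ contains an element $(1,\xi)$ with $\|\xi\|^2\le v$. The squared distance from $(1,0)$ to the line through it is at most $v/(1+v)$. Let $v\downarrow v_\varepsilon^*$. $\square$

**Proof of Theorem 4.** By strong convexity, the limit of (3) is a Lipschitz function of $h\in L^2(Y,R)$. The $h_k$ are dense in that space, so their limits have closed span $\mathcal V(\mathcal P_\varepsilon)$. By Lemma 4 and the openness of $\mathcal A_0$, their $m$-parts span $\mathbb R^d$.

The span of $\hat B$ does not depend on the basis $A$, so take $A$ orthonormal and put $H=A^\top B$. Apply Theorem 1 to a large fixed number of the fits, noting that $(n-n_0)/p\to\delta$. Adding further fits only increases $H^\top H=B^\top P_AB$. Hence, with probability tending to one, the smallest eigenvalue of $H^\top H$ exceeds a positive constant and
$$2(d-\|H\|_F^2)\le\mathcal R_\varepsilon+\eta/2.$$

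Condition on the first sample. Then $\tilde X=HU+\tilde X^\perp$, where $\tilde X^\perp$ is normal, independent of $(Y,U)$, and has covariance at most the identity. Its contribution to each $\hat c(Y_i)$ has mean squared norm at most $K/n_0$. Therefore, in operator norm,
$$\hat C=I+o_P(1),\qquad\hat M=HMH^\top+o_P(1),$$
where $M=E\{c(Y)c(Y)^\top\}$ and $c(y)=E\{U\mathbb I(Y\le y)\}$.

If $u^\top c(Y)=0$ almost surely, then $u^\top E(U\mid Y)=0$. So $M$ is nonsingular by (A3). By eigenspace perturbation, $\|P_{\hat B}-P_{AH}\|_F=o_P(1)$. Finally, $\Delta^2(AH)=2(d-\|H\|_F^2)$. $\square$

**Proof of Theorem 5.** The inequality follows from Lemma 5 and (20) with $V=V_*$.

*Sufficiency.* After a rotation, the coordinates of $U$ are conditionally independent. Then $\Psi_\infty=I-E\,\mathrm{Var}(U\mid Y)$ is diagonal. For diagonal $V$, the coordinate $S_j$ depends only on $(Y,Z_j)$. By (17), $\Psi(V)$ is diagonal, and its $j$th entry is a function $\psi_j$ of $V_{jj}$ alone.

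Thus (8) splits into $d$ scalar recursions, and $\delta v\psi_j(v)>1$ for all $v>(V_*)_{jj}$. By (17), $g=S_j/\psi_j(v)$ is admissible at $(\iota_j,v)$ for each such $v$. As in the proof of Theorem 3, the $j$th squared distance in (6) is at most $(V_*)_{jj}/\{1+(V_*)_{jj}\}$. Summing over $j$ gives equality.

*Necessity.* Suppose equality holds. Write $V=V_*$, $\Psi=\Psi(V)=\kappa V^{-1}$ and $\mathcal V=\mathcal V(\mathcal M_0)$, and let $P$ be the projection onto $\mathcal V$.

*Step 1: $\mathcal V$ contains the AMP fixed point.* Equality of traces forces equality in (20) for all $u$. Hence $\theta_j=P((I+V)\iota_j,0)$ has the form $(\iota_j,\xi_j)$, and
$$\langle\xi,\xi_j\rangle=(Vm)_j\quad\text{for all }(m,\xi)\in\mathcal V.$$
Put $\Xi=(\xi_1,\ldots,\xi_d)^\top$ and $N=(W\xi_1,\ldots,W\xi_d)^\top$. Then $N\sim N(0,V)$, and $W\xi-m^\top N$ is independent of $(O,N)$ for every $(m,\xi)\in\mathcal V$. Define $Z$ and $S$ by (7) with this $N$.

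For the limit of a machine with $\xi\ne0$, Lemma 2 gives $\xi=\sqrt\kappa\,g(Y,R,J\theta)$, and
$$E(gS)=E\{g(U-V^{-1}N)\}=(1+b)m-bm=m.$$
If $\xi=0$, then $m=0$ because $\mathcal V$ is $V$-noisy. So $E(\xi S)=\sqrt\kappa\,m$ for every machine, and hence on all of $\mathcal V$. In particular, $E(\Xi S^\top)=\sqrt\kappa I$. Since $E(\Xi\Xi^\top)=V=\kappa\Psi^{-1}$, expanding the square gives $E|\Xi-\sqrt\kappa\,\Psi^{-1}S|^2=0$. That is,
$$\Xi=\sqrt\kappa\,g_*(Y,U+N),\qquad g_*(y,z)=\delta\{(I+V)E(U\mid Y=y,Z=z)-z\}.\tag{21}$$

*Step 2: a symmetry shared by all machines.* For $f\in\mathcal N$, put $D_0f=E(f\mid O)$ and $D_1f=\sum_kE(fW_k\mid O)\otimes e_k$. These are contractions into $L^2(O)$ and $L^2(O)\otimes\mathcal N$. Hence
$$\mathcal K=(I\otimes I\otimes D_0)(I\otimes D_1)D_1$$
is a contraction from $\mathcal N$ into the square integrable functions of three independent copies of $O$.

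For a machine, $D_0\xi=\sqrt\kappa\,a_0$ and $D_1\xi=\sqrt\kappa\,a_1\otimes\xi$. Therefore
$$\mathcal K\xi(o_1,o_2,o_3)=\kappa^{3/2}a_1(o_1)a_1(o_2)a_0(o_3).$$
This is symmetric in $(o_1,o_2)$, and by continuity the symmetry holds throughout $\mathcal V$.

Let $G(y,u)=Eg_*(y,u+N)$, and let $M(y,u)$ be its Jacobian in $u$. The same calculation applied to (21) gives $\mathcal K\Xi=\kappa^{3/2}M(o_1)M(o_2)G(o_3)$. Hence
$$\{M(o_1)M(o_2)-M(o_2)M(o_1)\}G(o_3)=0\quad\text{almost surely}.\tag{22}$$

*Step 3: commutation.* Define
$$\Lambda_y(x)=\log E\{\exp(x^\top U-U^\top V^{-1}U/2)\mid Y=y\}.$$
Its gradient and Hessian at $V^{-1}z$ are the mean and the covariance $C(y,z)$ of $U$ given $Y=y$ and $Z=z$. The function $\Lambda_y$ is finite, convex and at most $x^\top Vx/2$, so $g_*(y,\cdot)$ grows at most linearly. It follows that $G(y,\cdot)$ and $M(y,\cdot)$ are real-analytic.

Since $U$ has a conditional density, a linear relation satisfied almost surely by $G(Y,U)$ or $M(Y,U)$ holds for almost every $y$ and all $u$. Gaussian convolution is injective on tempered distributions. The same relation therefore holds for $g_*(y,z)$ or its Jacobian, for almost every $y$ and all $z$.

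The vector $g_*=\Psi^{-1}S$ has nonsingular covariance, so $G(Y,U)$ is not confined to a proper subspace. By (22), $M(o_1)$ and $M(o_2)$ commute almost surely. The smallest linear space $\mathcal L$ that contains $M(Y,U)$ almost surely therefore consists of commuting matrices.

By (17), $\mathcal L$ contains $EM=\Psi^{-1}E(SN^\top)V^{-1}=-(I+V)^{-1}$. By the argument above, it also contains the Jacobians of $g_*$, which are
$$\delta\{(I+V)C(y,z)V^{-1}-I\}.$$
Thus $V$ and the symmetric matrices $C(y,z)$ lie in the commutative algebra generated by $I$ and $\mathcal L$. One rotation diagonalizes them all.

In the rotated coordinates, $\Lambda_y$ is a sum of functions of one variable. So the law of $U$ given $Y=y$, tilted by $\exp(-u^\top V^{-1}u/2)$, is a product measure. Since $V$ is diagonal, the untilted law is also a product measure. $\square$

**Proof of Corollary 1.** Assumption (A3) holds because $E(YU)=1$. Let $w=v/(1+v)$ and $D=Y-Z/(1+v)$. Then $D\sim qN(0,w)+(1-q)N(0,1+w)$. For a smooth test function $\chi$, Stein's identity gives $E\{\chi(D)S\}=E\chi'(D)$. Hence
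$$\Psi(v)\ge\frac{\{E\chi'(D)\}^2}{E\chi^2(D)}.$$
The choice $\chi(x)=x$ gives $\Psi(v)\ge1/2$. The choice $\chi(x)=xe^{-x^2/(2w)}$ gives $E\chi'\ge2^{-3/2}q$ and $E\chi^2\le2^{-3/2}w(q+\sqrt w)$.

Use the first bound when $w\ge q^{4/3}$ and the second otherwise. In both cases $w\Psi(v)\ge q^{4/3}/6$. So $(\delta-1)v\ge1/\Psi(v)$ for all $v$, and $v_\varepsilon^*=0$. Theorems 3 and 4 give consistency.

Now take one machine with nonzero limit. If $m=0$, then $\Delta^2\to2$. If $m\ne0$, then $\xi\ne0$ by (F2), since $U$ is not a function of $(Y,R)$. Put $v=\|\xi\|^2/m^2$, and replace the function $g(z)$ of Lemma 2 by $g(mz)/m$. This function is decreasing. With $Z=U+N$, it satisfies
$$\|g\|^2=\delta v,\qquad E(gU)+E|\partial g|=1.$$

Let $E_\sigma$ denote expectation given $\sigma$. Given $\sigma=1$, the conditional variance of $Z$ given $Y$ is $(1+2v)/2$. The assumed range of $\delta$ forces $q\le1/2$, so Stein's identity gives $E_1|\partial g|\le2\|g\|/\sqrt{1+2v}$.

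The covariance matrices of $(Y,Z)$ given $\sigma=0$ and $\sigma=1$ are ordered, with determinants $v$ and $1+2v$. The ratio of the first density to the second is thus at most $\sqrt{(1+2v)/v}$, and $E_0|\partial g|\le2\|g\|/\sqrt v$. Combining these bounds,
$$1\le3\sqrt{\delta v}+2q\sqrt\delta\le3\sqrt{\delta v}+1/2.$$
Hence $v\ge1/(36\delta)$, and the limit $2v/(1+v)$ of $\Delta^2$ is at least $2/(1+36\delta)$. $\square$

**Proof of Corollary 2.** We have $E(YU)=(1,0)^\top$ and $E(Y^2U_2)>0$, so (A3) holds. Up to a constant, the log-likelihood is
$$-0.15u_2-2(y-u_1)^2e^{-0.3u_2}.$$
Integration by parts shows that $S$ is the conditional mean of its $u$-gradient given $(Y,Z)$. This gradient is square integrable, so $\Psi$ is bounded and $V_*$ is nonsingular.

Conditional independence after a rotation would make the Hessians in $u$ commute. At $u_2=0$, with $x=y-u_1$, the Hessian is
$$-\begin{pmatrix}4&1.2x\\1.2x&0.18x^2\end{pmatrix}.$$
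The matrices at $x=0$ and $x=1$ do not commute. The result follows from Theorem 5. $\square$

## References

Advani, M. and Ganguli, S. (2016) An equivalence between high dimensional Bayes optimal inference and M-estimation. arXiv:1609.07060.

Aubin, B., Krzakala, F., Lu, Y. M. and Zdeborová, L. (2020) Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization. arXiv:2006.06560.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019) Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences*, **116**, 5451–5460.

Bayati, M. and Montanari, A. (2011) The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, **57**, 764–785.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013) Optimal M-estimation in high-dimensional regression. *Proceedings of the National Academy of Sciences*, **110**, 14563–14568.

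Bellec, P. C. and Koriyama, T. (2023) Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

Bolthausen, E. (2014) An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, **325**, 333–366.

Celentano, M. and Montanari, A. (2022) Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics*, **50**, 170–196.

Celentano, M., Montanari, A. and Wu, Y. (2020) The estimation error of general first order methods. arXiv:2002.12903.

Compton, S. and Schramm, T. (2026) Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Cook, R. D. (1998) *Regression Graphics*. New York: Wiley.

Donoho, D. and Montanari, A. (2016) High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, **166**, 935–969.

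Li, B., Artemiou, A. and Li, L. (2011) Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics*, **39**, 3182–3210.

Li, K. C. (1991) Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, **86**, 316–342.

Ma, J. and Ping, L. (2017) Orthogonal AMP. *IEEE Access*, **5**, 2020–2033.

Montanari, A. and Wein, A. S. (2022) Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

Montanari, A. and Wu, Y. (2022) Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

Newey, W. K. and Powell, J. L. (1987) Asymmetric least squares estimation and testing. *Econometrica*, **55**, 819–847.

Shin, J. and Shin, S. J. (2024) A concise overview of principal support vector machines and its generalization. *Communications for Statistical Applications and Methods*, **31**, 235–246.

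Soale, A.-N. and Dong, Y. (2022) On sufficient dimension reduction via principal asymmetric least squares. *Journal of Nonparametric Statistics*, **34**, 77–94.

Taheri, H., Pedarsani, R. and Thrampoulidis, C. (2021) Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. *Proceedings of AISTATS*.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2024) Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

Wang, C., Shin, S. J. and Wu, Y. (2018) Principal quantile regression for sufficient dimension reduction with heteroscedasticity. *Electronic Journal of Statistics*, **12**, 2114–2140.

Zhao, Z. and Xiao, Z. (2014) Efficient regressions via optimally combining quantile information. *Econometric Theory*, **30**, 1272–1314.

Zhou, J., Claeskens, G. and Bradic, J. (2020) Detangling robustness in high dimensions: composite versus model-averaged estimation. arXiv:2006.07457.

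Zhu, L. P., Zhu, L. X. and Feng, Z. H. (2010) Dimension reduction in regressions through cumulative slicing estimation. *Journal of the American Statistical Association*, **105**, 1455–1466.
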